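# Singular Barrier Dynamical Systems without a Potential: Strongly Convex Minimization Holds up to Dimension Three and Fails in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system (MB): $\frac{d}{dt}Tx(t)+\nabla\Phi(x(t))\ni0$, where $T$ is maximal monotone and strongly monotone, and $\Phi$ is convex with a gradient Lipschitz continuous on bounded sets. When $T$ is a subdifferential, the system is known to minimize $\Phi$ over the domain of $T$. We ask whether monotonicity alone is enough, and find that the answer depends on the dimension. In dimension at most three, if $\Phi$ is strongly convex, every trajectory converges to the constrained minimum point, whatever $T$. In dimension four we construct an operator $T$ and a smooth strongly convex $\Phi$, with its minimum inside the domain of $T$, for which a trajectory accumulates on a closed curve of nonoptimal points. For bounded trajectories in a Hilbert space we also determine how far $T$ may depart from a subdifferential: a nondecreasing bound $\rho(t)$ on the Fenchel gap guarantees minimization exactly when $\int^\infty\rho^{-2}=+\infty$.

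**Keywords:** Dynamical systems, barrier methods, mirror flows, maximal monotone operators, asymptotic analysis, expansive motions.

**AMS classification:** 34A60, 37N40, 47H05, 52C25, 90C25.

## 1 Introduction

The subject of this paper is the long-time behaviour of the system

$$\text{(MB)}\qquad \frac{d}{dt}Tx(t)+\nabla\Phi(x(t))\ni0,$$

where $T$ is maximal monotone and strongly monotone. The letters stand for Monotone Barrier: trajectories cannot leave the convex set $C=\overline{\operatorname{dom}T}$.

For $T=I$ this is steepest descent. For $T=\nabla h$, with $h$ a Legendre function, it is the Hessian Riemannian gradient flow of Alvarez-Bolte-Brahic [1]. Attouch-Bolte-Redont-Teboulle [2] introduced the singular case $T=\partial h$, which contains the gradient-projection system $T=I+N_C$. For convex $\Phi$ they proved, by means of a Bregman distance, that

$$\Phi(x(t))\to\inf_C\Phi .\tag{1}$$

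In their last section they replaced $\partial h$ by a monotone operator, and showed that solutions still exist for all time. They did not discuss the asymptotics of this extension. The objective still decreases, but there is no longer a Bregman distance. This leads to two questions:

- Does (MB) minimize $\Phi$ when $T$ has no potential?
- If not, how close to a subdifferential must $T$ be?

The lack of a potential is a recognized difficulty in discrete time. Bauschke-Wang-Yao [3, Remark 9.9] name it as the obstacle to a convergence theory for the generalized resolvents $(T+A)^{-1}T$. Bùi-Combettes [5] and Giselsson [7] obtain convergence for single-valued kernels by adding a projection step, which restores a Fejér inequality. Here no correction is added, and $T$ may be multivalued or blow up at the boundary. Our question also differs from that of Bolte-Pauwels [4], whose nonconvergent mirror trajectories have a potential and approach the optimal set. What is at stake here is (1) itself.

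Our main result, theorem 3.1, is that for strongly convex objectives **(1) holds for every $T$ if and only if the dimension is at most three**. The second question is answered by theorem 4.1: the critical size of the Fenchel gap is about $\sqrt t$.

The threshold has a geometric explanation. To avoid the minimum, a trajectory has to circulate along the boundary of $C$ more and more slowly. On each turn the dual variable acts like a velocity field which preserves the length of the loop and shortens none of its chords. Such *expansive motions* are familiar from the carpenter's rule problem (Connelly-Demaine-Rote [6], Pardon [8]). In dimension three the loop lies in a plane face of $C$ and is strictly convex. It is then rigid, as in Cauchy's arm lemma, and a quantitative form of this rigidity keeps the period bounded. In dimension four the loop may be a space curve with a strictly expansive motion, and this leaves enough room for the period to grow.

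Throughout, $A\lesssim B$ means $A\le KB$ for some constant $K$, and $J$ is the rotation of the plane by $\pi/2$.

## 2 The model example. Rigid rotations and expansive motions.

Take $T=I+\lambda J$ and $\Phi=\frac12|x|^2$ in the plane. For large $\lambda$, a trajectory makes one turn in a time close to $2\pi\lambda$, and its radius decays at the rate $1/(1+\lambda^2)$. If a singular operator allowed $\lambda$ to grow along the trajectory, with $\int^\infty\lambda(t)^{-2}dt<+\infty$, one could hope for the dissipation to die out before the minimum is reached.

After division of $T$ and of time by $\lambda$, the limit motion consists of a closed curve $X$ and a dual curve $U=JX$ with

$$U'=-\nabla\Phi(X),\qquad\langle U',X'\rangle=0,\qquad\langle U(\varphi)-U(\psi),X(\varphi)-X(\psi)\rangle\ge0 .$$

Here the last inequality is an equality, so it does not tolerate perturbations. The following curve in $\mathbb R^3=\mathbb C\times\mathbb R$ does better.

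**Lemma 2.1** *For $b>0$ set*

$$X(\varphi)=(e^{i\varphi},\cos2\varphi),\qquad U(\varphi)=(ie^{i\varphi}+6be^{i\varphi}+2be^{-3i\varphi},\,-3b\cos2\varphi),$$

$$\Phi_0(w,v)=\tfrac12|w|^2+\tfrac1{160}f^2+6bf\operatorname{Im}w^2,\qquad\text{where } f=\operatorname{Re}w^2-v .$$

- **a.** $\langle U(\varphi)-U(\psi),X(\varphi)-X(\psi)\rangle=8b\,(3+\cos2(\varphi+\psi))\sin^4\frac{\varphi-\psi}2$.
- **b.** *$\nabla\Phi_0(X)=-U'$ and $\Phi_0(X)=\frac12$, while $\Phi_0$ and $\nabla\Phi_0$ vanish at $0$.*
- **c.** *For small $b$, $\nabla^2\Phi_0$ is positive definite on the closed ball of radius $4$.*

**Proof. a.** Write $\varphi=m+d$, $\psi=m-d$ and $S=\sin^2d$. The four terms of $U$ contribute respectively

$$0,\qquad24bS,\qquad-8bS(3-4S)\cos4m,\qquad-24bS(1-S)(1-\cos4m).$$

The sum is $8b(3+\cos4m)S^2$.

**b.** On the curve, $f=0$ and $\nabla f=(2e^{-i\varphi},-1)$. Both $\nabla\Phi_0(X)$ and $-U'$ equal $(e^{i\varphi},0)+6b\sin2\varphi\,\nabla f$. The other assertions are immediate.

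**c.** On the ball, $|f|\le20$. For $b=0$ the second derivative in the direction $(w',v')$ is at least $\frac12|w'|^2+\frac1{80}(2\operatorname{Re}ww'-v')^2$, which is positive definite. By compactness this persists for small $b$. $\square$

## 3 The main result. A threshold in the dimension.

We work under the following assumptions.

**H1.** $H$ is a real Hilbert space.

**H2.** $\Phi:H\to\mathbb R$ is convex, $\mathcal C^1$ and bounded below, and $\nabla\Phi$ is Lipschitz continuous on bounded sets.

**H3.** $T:H\rightrightarrows H$ is maximal monotone, and $T-\alpha I$ is monotone for some $\alpha>0$.

**Definition.** A solution of (MB) is a pair $(x,u)$ on $[t_0,+\infty[$, with $u$ of class $\mathcal C^1$, such that $u(t)\in Tx(t)$ and $\dot u(t)=-\nabla\Phi(x(t))$ for all $t$.

The operator $T^{-1}$ is everywhere defined and Lipschitz continuous. Each value $u(t_0)$ determines one solution [2, theorem 6.2]. Almost everywhere, $\frac d{dt}\Phi(x)=-\langle\dot u,\dot x\rangle\le-\alpha|\dot x|^2$. Hence

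$$\Phi\circ x\text{ is nonincreasing},\qquad\int_{t_0}^{+\infty}|\dot x|^2<+\infty .\tag{2}$$

**Theorem 3.1**

- **a.** *Assume* **H1-3**, *with $\Phi$ strongly convex and $\dim H\le3$. Then, for every solution of (MB), $x(t)$ converges to the minimum point of $\Phi$ on $C=\overline{\operatorname{dom}T}$.*
- **b.** *In $\mathbb R^n$, $n\ge4$, there are a strongly convex $\mathcal C^\infty$ function $\Phi$ with Lipschitz gradient and an operator $T$ satisfying* **H3** *with the following properties. The global minimum point $a$ of $\Phi$ is interior to $\operatorname{dom}T$, and $Tx=x-a$ near $a$. Yet, for some solution of (MB), the cluster points of $x(t)$ form a closed curve, and $\lim\Phi(x(t))>\Phi(a)$.*

Part **a** is proved in sections 5 and 6.

**Proof of b.** It is enough to take $n=4$, since further coordinates can be given the identity operator and the objective $\frac12|\cdot|^2$. Write $x=(y,z)$ and $u=(p,q)$ in $\mathbb R^3\times\mathbb R$.

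*The objective.* Fix $b$ as in lemma 2.1c. Let $\chi(y)$ be smooth, equal to $1$ near the curve $X$ and to $-1$ near $0$. For small $\gamma>0$ the function

$$\Psi(y,z)=\Phi_0(y)+\tfrac12z^2-\gamma z\chi(y)$$

has a positive definite Hessian on the closed ball of radius $4$, and its gradient vanishes at $a=(0,-\gamma)$.

Multiply $\Psi$ by a cut-off function supported in that ball and equal to $1$ for $|x|\le3$. Then add a large multiple of $\vartheta(|x|^2)$, where $\vartheta$ is smooth, convex, zero on $]-\infty,4]$, positive beyond, and affine near infinity. The resulting function $\Phi$ is strongly convex, has a Lipschitz gradient, and equals $\Psi$ for $|x|\le2$. Near $X\times\{0\}$ we have $\nabla\Phi=(\nabla\Phi_0(y),z-\gamma)$.

*The trajectory.* Let $\omega>0$ be a smooth function such that, for large $t$,

$$\tfrac38\le\frac{t\dot\omega}\omega\le\tfrac58,\qquad|t^k\omega^{(k)}|\lesssim\omega\quad(k=2,3),\qquad\int^{+\infty}\omega^{-2}<+\infty .\tag{3}$$

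One may take $\omega=t^{5/8}$; the extra generality serves in section 4. For small $\varepsilon$ define $\kappa(\varphi,\varepsilon)$ near $1$ and $\tilde X(\varphi,\varepsilon)$ near $X(\varphi)$ by

$$\nabla\Phi_0(\tilde X)=-\kappa U'(\varphi)-\varepsilon U(\varphi),\qquad\Phi_0(\tilde X)=\tfrac12 .$$

The implicit function theorem applies because $\langle U',\nabla^2\Phi_0(X)^{-1}U'\rangle>0$. Both functions are smooth and $2\pi$-periodic in $\varphi$.

Let $\varphi(t)$ solve $\dot\varphi=\kappa(\varphi,\dot\omega)/\omega$. For $t\ge t_0$ set

$$y=\tilde X(\varphi,\dot\omega),\qquad p=\omega U(\varphi),$$

$$z=-B\int_t^{+\infty}\big(\omega(s)^{-2}+s^{-9/8}\big)ds,\qquad q=\gamma t_0+\int_{t_0}^t(\gamma-z).$$

We shall choose $B$ large, and then $t_0$ large. The implicit constants below depend on neither. By construction $\dot u=-\nabla\Phi(x)$ and $\langle\dot p,\dot y\rangle=0$. As $\varphi\to+\infty$, the cluster set of $x$ is the curve $X\times\{0\}$, on which $\Phi=\frac12>\Phi(a)$.

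*The monotonicity defect in $\mathbb R^3$.* Put $M_0=\langle p(t)-p(s),y(t)-y(s)\rangle$. We claim that

$$-M_0\lesssim s^{-9/8}(t-s)^2\qquad\text{for } t_0\le s\le t\le2s.\tag{4}$$

Set $\varepsilon=\omega(s)/s\lesssim s^{-3/8}$. It suffices to show that $-M_0\lesssim\varepsilon^{1/3}(t-s)^2/s$.

Suppose first that $d=\varphi(t)-\varphi(s)\le\pi$, and use $\varphi$ as the parameter. By (3), $P=p/\omega(s)$ is $O(\varepsilon)$-close to $U$ in $\mathcal C^1$, and $y$ is $O(\varepsilon)$-close to $X$ in $\mathcal C^2$. The kernel

$$\langle P'(\varphi_1),y'(\varphi_2)\rangle-\langle U'(\varphi_1),X'(\varphi_2)\rangle$$

vanishes on the diagonal, so it is $O(\varepsilon|\varphi_1-\varphi_2|)$. Integrating over $[\varphi(s),\varphi(t)]^2$ and using lemma 2.1a gives, with $c>0$,

$$M_0/\omega(s)\ge cd^4-K\varepsilon d^3\ge-K'\varepsilon^2d^2 .$$

Since $d\lesssim(t-s)/\omega(s)$, we get $-M_0\lesssim\varepsilon(t-s)^2/s$.

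Suppose next that $\varphi(t)-\varphi(s)>\pi$. Then $\eta=(t-s)/s$ satisfies $\varepsilon\lesssim\eta\le1$. Let $d$ now be the distance from $\varphi(t)-\varphi(s)$ to $2\pi\mathbb Z$. The increments between $s$ and $t$ satisfy

$$\Delta p/\omega(s)=\Delta U+O(\eta),\qquad\Delta y=\Delta X+O(\varepsilon d+\varepsilon\eta),\qquad|\Delta U|+|\Delta X|\lesssim d .$$

Hence $M_0/\omega(s)\ge cd^4-K(\eta d+\eta^2)\ge-K'\eta^{4/3}$. Finally $\omega(s)\eta^{4/3}\lesssim\varepsilon^{1/3}s\eta^2$, which proves (4).

*The operator.* For $s\le t\le2s$ we have

$$|\Delta y|\lesssim(t-s)/\omega(s),\qquad\Delta q\,\Delta z\gtrsim B\big(\omega(s)^{-2}+s^{-9/8}\big)(t-s)^2 .$$

For $t\ge2s$ we have $|M_0|+|\Delta y|^2\lesssim t^{5/8}$ and $\Delta q\,\Delta z\gtrsim Bt^{7/8}$. So, for large $B$, $M_0+\frac12\Delta q\,\Delta z\ge|\Delta y|^2$ in all cases. For large $t_0$ we also have $0<\dot z\le\frac12\dot q$. Therefore

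$$\langle u(t)-u(s),x(t)-x(s)\rangle\ge|x(t)-x(s)|^2\qquad(s,t\ge t_0).$$

Moreover, if $|\xi-a|\le\gamma/2$ and $t_0$ is large,

$$\langle u(t)-(\xi-a),x(t)-\xi\rangle\ge\tfrac14\gamma^2t-Kt^{5/8}\ge|x(t)-\xi|^2 .$$

Thus the pairs $(x(t),u(t)-x(t))$ and $(\xi,-a)$ together form a monotone set. Extend it to a maximal monotone operator $S$, and put $T=I+S$. Monotonicity forces $S=-a$ on the open ball $|\xi-a|<\gamma/2$. The operator $T$ satisfies **H3**, and $(x,u)$ solves (MB). $\square$

## 4 Minimizing properties under a bound on the Fenchel gap.

Let $h$ be a proper lower semicontinuous convex function. Along a solution of (MB), define

$$g(t)=h(x(t))+h^*(u(t))-\langle u(t),x(t)\rangle\ge0 .$$

This gap vanishes when $T=\partial h$. The next theorem holds in any dimension, and its proof is also the starting point of section 5.

**Theorem 4.1** *Let $\rho$ be positive and nondecreasing.*

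- **a.** *Assume* **H1-3**, *and let $(x,u)$ be a solution with $x$ bounded and $g\le\rho$. If $\int^{+\infty}\rho^{-2}=+\infty$, then $\Phi(x(t))\to\inf_{\operatorname{dom}h}\Phi$.*
- **b.** *If $\int^{+\infty}\rho^{-2}<+\infty$, the example of theorem 3.1b can be chosen so that $g\le\rho$ for some $h$ with $a\in\operatorname{dom}h$. The conclusion of* **a** *then fails.*

**Proof. a.** Note that $x(t)\in\operatorname{dom}h$. If the conclusion is false, there are $a\in\operatorname{dom}h$ and $\delta>0$ with $\Phi(x(t))\ge\Phi(a)+2\delta$ for all $t$. By convexity and the boundedness of $\nabla\Phi(x(t))$, there is $r>0$ such that

$$\langle\nabla\Phi(x(t)),\xi-a\rangle\ge\delta\qquad\text{whenever }|\xi-x(t)|\le2r .$$

Let $t_{k+1}$ be the first time after $t_k$ at which $|x-x(t_k)|=r$, or $+\infty$ if there is none. Put $V=h(a)+h^*(u)-\langle u,a\rangle\ge0$. Fenchel's inequality gives

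$$h^*(u(t))-h^*(u(s))\le\langle u(t)-u(s),x(t)\rangle+g(t)\tag{5}$$

for all $s,t$. Therefore

$$V(t)\le V(t_k)-\delta(t-t_k)+g(t)\qquad(t_k\le t\le t_{k+1}).\tag{6}$$

At most $r^{-1}\int_{t_0}^t|\dot x|$ of the times $t_1,t_2,\dots$ precede $t$. Summing (6) yields

$$\delta(t-t_0)\le V(t_0)+\rho(t)\Big(1+\frac1r\int_{t_0}^t|\dot x|\Big).$$

For large $t$, then, $1/\rho(t)\lesssim t^{-1}+t^{-1}\int_{t_0}^t|\dot x|$. The right-hand side is square integrable, by (2) and Hardy's inequality. This is a contradiction.

**b.** We may suppose $\rho$ defined on $[1,+\infty[$. Let $k_0(r)=r^{-3/4}(1+r)^{-1/2}$ and

$$\omega(t)^{-2}=A\int_1^{+\infty}k_0(t/s)\,\rho(s)^{-2}\,\frac{ds}s .$$

The function $k_0$ is integrable on $]0,+\infty[$, with $rk_0'/k_0\in[-\frac54,-\frac34]$ and $|r^jk_0^{(j)}|\lesssim k_0$ for $j\le3$. Hence $\omega$ satisfies (3). Restricting the integral to $[t/2,t]$ gives $\omega\lesssim A^{-1/2}\rho$ for $t\ge2$.

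In the corresponding example, $z$ and $q$ are increasing. So there is a lower semicontinuous convex function $k$, finite on $]-\infty,0[$, with $k'(z(t))=q(t)$. Take $h(y,z)=k(z)$ for $|y|\le2$, and $+\infty$ otherwise. Then

$$g=2|p|-\langle p,y\rangle\le4\omega\max|U|\le\rho$$

when $A$ is large. $\square$

Part **a** covers, for instance, bounded trajectories for $T=\partial k+F$, with $F$ single-valued and bounded on bounded sets. Indeed, the gap is bounded when $h$ is $k$ plus the indicator function of any large ball.

## 5 Rigid rotations as limits of rescaled trajectories.

We now start the proof of theorem 3.1a. Let $\dim H\le3$ and let $\Phi$ be strongly convex. Then $x$ is bounded, and $u$ and $x$ are Lipschitz continuous. By strong convexity it suffices to prove (1). In this section and the next **we assume, to reach a contradiction, that**

$$\ell=\lim\Phi(x(t))>\min_C\Phi .$$

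Choose $a\in C$ with $\Phi(a)<\ell$. Let $h$ be the indicator function of the intersection of $C$ with a closed ball containing $a$ and the trajectory. For $v\in T\xi$, monotonicity gives

$$\langle u(t),\xi-x(t)\rangle\le\langle v,\xi-x(t)\rangle .\tag{7}$$

Apply this to finitely many points $\xi\in\operatorname{dom}T$ forming an $\eta$-net of $\operatorname{dom}h$. For every $\eta>0$ we obtain

$$g(t)\le\eta|u(t)|+K_\eta .\tag{8}$$

We also record a consequence of (7): if $|u|\to+\infty$ and $u/|u|\to e$ along a sequence of times, then every cluster point of $x$ along it maximizes $\langle e,\cdot\rangle$ on $C$.

Consider the times $t_k$ of the preceding proof. They are all finite, by (6) and $g(t)=o(t)$. By (2), $\Delta_k=t_{k+1}-t_k\to+\infty$. If $|u(t_k)|=O(\Delta_k)$, then (6) and (8) would give $V(t_k)\to-\infty$. So, along a subsequence,

$$\Delta_k=o(|u(t_k)|),\qquad u(t_k)/|u(t_k)|\to e .$$

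Choose $L_k\to+\infty$ with $L_k\Delta_k=o(|u(t_k)|)$. On the intervals

$$I_k=[t_k,t_k+3L_k\Delta_k]$$

all cluster points of $x$ lie in $\Sigma=P\cap\{\Phi=\ell\}$, where $P$ is the supporting hyperplane of $C$ with normal $e$. These cluster points include a continuum of diameter at least $r$.

If $\dim H\le2$, then $\Sigma$ has at most two points, and the proof is complete. So $\dim H=3$, and $\Sigma$ is a strictly convex closed plane curve of class $\mathcal C^{1,1}$.

Choose orthonormal coordinates $x=(y,z)$ and $u=(p,q)$ in $\mathbb R^2\times\mathbb R$, with $P=\{z=0\}$ and the origin inside $\Sigma$. Put $\Phi_P(y)=\Phi(y,0)$. Let $Y$ be a solution of

$$Y'=J\nabla\Phi_P(Y)$$

on $\Sigma$, and let $\Pi$ be its period. We parametrize $\Sigma$ by the angle $\theta$ of its outer unit normal $n$. A subset of $\Sigma$ is called *short* if it lies in an arc along which $n$ turns by less than $\pi$. Sets of small enough diameter are short.

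Suppose that $s_k\to+\infty$, $\lambda_k>0$, and that $x_k(\tau)=x(s_k+\lambda_k\tau)$ approaches $\Sigma$ locally uniformly on $[0,+\infty[$. Along a subsequence:

- the graphs of the $x_k$ converge as sets to the graph of some $\Gamma:[0,+\infty[\rightrightarrows\Sigma$, by [9, theorem 4.18];
- the maps $(p(s_k+\lambda_k\tau)-p(s_k))/\lambda_k$ converge locally uniformly to a Lipschitz map $w(\tau)$.

For every compact interval $I$, possibly a point, $\Gamma(I)$ is nonempty, compact and connected. Otherwise $x_k$ would map a slightly larger interval into the union of two disjoint open sets, meeting both. Since $\dot q$ is bounded and $z\to0$ on the intervals considered, the equation and monotonicity pass to the limit as

$$\frac{w(\tau')-w(\tau)}{\tau'-\tau}\in-\operatorname{conv}\nabla\Phi_P(\Gamma([\tau,\tau'])),\qquad\langle w(\tau')-w(\tau),\xi'-\xi\rangle\ge0,\tag{9}$$

for $\tau<\tau'$, $\xi\in\Gamma(\tau)$ and $\xi'\in\Gamma(\tau')$.

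**Lemma 5.1** *Suppose that $\Gamma(\tau)$ is short for all $\tau\in[0,L[$, where $0<L\le+\infty$.*

- **a.** *On $[0,L[$, $\Gamma$ is a continuous single-valued map $y(\tau)$, and its normal angle $\theta(\tau)$ is monotone.*
- **b.** *Suppose further that $\theta$ varies by more than $2\pi$, or that $L=+\infty$ and $y$ is not constant. Then $\Gamma$ is single-valued everywhere. It is constant on some $[0,\tau_1]$, and afterwards equals $Y(\sigma+\tau/\Lambda)$, for some $\sigma$ and some $\Lambda\ne0$.*

**Proof. a.** Fix $\tau<L$, and let $\Gamma^+=\bigcap_{\eta>0}\overline{\Gamma(]\tau,\tau+\eta])}$. This is a nonempty connected subset of the arc $\Gamma(\tau)$. Let $\xi\in\Gamma^+$. Letting $\tau'\downarrow\tau$ in (9), we find $v\in\operatorname{conv}\nabla\Phi_P(\Gamma^+)$ such that $\xi$ minimizes $\langle v,\cdot\rangle$ on $\Gamma(\tau)$.

As the arc is short, $v\neq0$, and $-v$ is not an outer normal at any of its points. So $\xi$ is an endpoint. By connectedness $\Gamma^+=\{\xi\}$, and $v=\nabla\Phi_P(\xi)$. But then $\xi$ is also the only maximum point of $\langle v,\cdot\rangle$ on $\Sigma$. Hence $\Gamma(\tau)=\{\xi\}$. The graph being closed, $y$ is continuous, and $w'=-\nabla\Phi_P(y)$.

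If $\theta$ were not monotone, there would be $\tau<\tau'$ with $\theta(\tau)=\theta(\tau')=\theta_0$, and with $\theta-\theta_0$ small and of one strict sign in between. Say it is positive; the other case is symmetric. Then $\langle w(\tau')-w(\tau),Jn(\theta_0)\rangle<0$. As $\tau''\uparrow\tau'$, the direction of $y(\tau'')-y(\tau)$ tends to $Jn(\theta_0)$. This contradicts (9).

**b.** If $L=+\infty$ and $y$ is not constant, then $\theta$ is unbounded. Otherwise $y$ would have a limit $y_\infty$, and $w(\tau')/\tau'\to-\nabla\Phi_P(y_\infty)$. This violates (9) for any $\tau$ with $y(\tau)\ne y_\infty$. So in both cases $\theta$ varies by more than $2\pi$. Let $I$ be the open interval on which $\theta$ lies strictly between its extreme values.

Extend the monotone set $\{(y(\tau),w(\tau))\}$ to a maximal monotone operator. Its domain contains $\Sigma$, hence the origin [9, theorem 12.41]. After adding a constant to $w$, we may therefore assume $\langle w,y\rangle\ge0$. Define

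$$\Lambda=\frac{\langle w,Jn\rangle}{\langle y,n\rangle}.$$

The support function $\langle y,n\rangle$ has derivative $\langle y,Jn\rangle$ with respect to $\theta$, and $w'$ is parallel to $n$. So, in the Stieltjes sense,

$$d\Lambda=-\frac{\langle w,y\rangle}{\langle y,n\rangle^2}\,d\theta .\tag{10}$$

Thus $\Lambda$ is a nonincreasing function of $\theta$.

Now take two times in $I$ whose angles differ by $2\pi$. Apply (9) to the first time and to times whose angle tends to that of the second, from either side. It follows that $\langle w,Jn\rangle$, and hence $\Lambda$, takes the same value at both. Being monotone, $\Lambda$ is constant on $I$.

By (10), $\langle w,y\rangle=0$ on the support of $d\theta$ in $I$. There is no interval of constancy of $\theta$ in $I$, since on a maximal one $\langle w,y\rangle$ would decrease strictly between two zeros. Therefore $w=\Lambda Jy$ on $I$. As $w'=-\nabla\Phi_P(y)\neq0$, we get $\Lambda\ne0$ and $y=Y(\sigma+\tau/\Lambda)$ there.

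Finally let $\tau\ge0$ be arbitrary and $\xi\in\Gamma(\tau)$. Comparison with the times in $I$ gives $\langle w(\tau)-\Lambda J\xi,\xi-\xi'\rangle\ge0$ for all $\xi'\in\Sigma$. This means

$$(\Lambda J)^{-1}w(\tau)\in\xi-\mathbb R_+\Lambda^{-1}Jn(\xi).$$

Equally oriented half-tangents to a strictly convex curve are disjoint, so $\xi$ is unique. We may thus take $L=+\infty$, and then $I=]\tau_1,+\infty[$. $\square$

The next lemma shows that such a rotation does occur, and that it never stops.

**Lemma 5.2** *With suitable orientations of the axes, $\Sigma\subset C\subset\{z\le0\}$. There are functions $\lambda(t)\to+\infty$ and $\sigma(t)$ such that, as $t\to+\infty$ and locally uniformly in $\tau\in\mathbb R$,*

$$x(t+\lambda(t)\tau)-Y(\sigma(t)+\tau)\to0,\qquad\frac{\lambda(t+\lambda(t)\tau)}{\lambda(t)}\to1,\qquad\frac{q(t)}{\lambda(t)}\to+\infty .$$

**Proof.** *A first rotation.* We use a standard point-selection argument. Take $r'\in]0,r]$ so small that subsets of $\Sigma$ of diameter at most $2r'$ are short. Let $\nu(s)$ be the time needed after $s$ for $x$ to reach distance $r'$ from $x(s)$. It is bounded below by a positive constant.

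Start from $s=t_k$. As long as there is $s'\in[s,s+L_k\nu(s)]$ with $\nu(s')<\nu(s)/2$, replace $s$ by $s'$. The process stops at some $s_k$. With $\lambda_k=\nu(s_k)$, the interval $[s_k,s_k+L_k\lambda_k]$ lies in $I_k$, and $\nu\ge\lambda_k/2$ on it. The limit $\Gamma$ is therefore not constant, and its values have diameter at most $2r'$. Lemma 5.1b applies. In particular $\Sigma\subset C$. Reflecting one $y$-axis if necessary, we arrange that $\Lambda>0$.

*Persistence.* Call $(s,\lambda)$ an $\varepsilon$-*regular pair* if, for some $\sigma$,

$$|x(s+\lambda\tau)-Y(\sigma+\tau)|\le\varepsilon\qquad(0\le\tau\le2\Pi).$$

We have just seen that such pairs exist for every $\varepsilon>0$, with $s$ arbitrarily large. Fix a small $\varepsilon_0$, and let $(s_k,\lambda_k)$ be any $\varepsilon_0$-regular pairs with $s_k\to+\infty$. By (2), $\lambda_k\to+\infty$.

Fix a triangle $y^1y^2y^3$ inscribed in $\Sigma$ with the origin in its interior. For the pair $(s_k,\lambda_k)$, let $s^i$ be a time at which the model passes through $y^i$. Integrating $\dot p$ gives $p(s^i)-p(s^j)=\lambda_kJ(y^i-y^j)+O(\varepsilon_0\lambda_k)$. Hence, with cyclic indices,

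$$\sum_i\langle u(s^{i+1})-u(s^i),x(s^i)\rangle=\lambda_k\sum_i\langle Jy^{i+1},y^i\rangle+O(\varepsilon_0\lambda_k)\gtrsim\lambda_k$$

for one of the two orientations of the triangle. By (5), the left-hand side is at most $\sum_ig(s^i)$. Then (8) gives $\lambda_k=o(|u(s_k)|)$.

Let $u(s_k)/|u(s_k)|\to e'$ along a subsequence. All cluster points of $x(s_k+\lambda_k\tau)$, for bounded $\tau$, maximize $\langle e',\cdot\rangle$ on $C$. Some convex combination of them has the form $(0,z)$ with $|z|\le\varepsilon_0$. Now $C$ contains $\operatorname{conv}\Sigma$ and lies on one side of $P$. If $z\ne0$, the point $(0,z)$ would be interior to $C$, provided $\varepsilon_0$ is small. So $z=0$, and $e'$ is normal to $P$.

Consequently the rescaled curves approach $\Sigma$ locally uniformly on all of $[0,+\infty[$. Lemma 5.1b applies with $L=2\Pi$, and gives $\tau_1<\Pi$ and $\Lambda>0$.

By this compactness statement, every $\varepsilon_0$-regular pair $(s,\lambda)$ with $s$ large is followed by an $\varepsilon(s)$-regular pair $(s+\Pi\lambda,\lambda')$, where $\varepsilon(s)\to0$. Iterating, we get $o(1)$-regular pairs $(s_j,\lambda_j)$ with $s_{j+1}=s_j+\Pi\lambda_j\to+\infty$. Every limit obtained from these pairs has $\tau_1=0$ and $\Lambda=1$. In particular $\lambda_{j+1}/\lambda_j\to1$.

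Setting $\lambda(t)=\lambda_j$ on $[s_j,s_{j+1}[$ gives the first two limits. Also $\lambda=o(|u|)$, and by continuity $u/|u|$ tends to one of the two unit normals to $P$. We orient the $z$-axis along that normal. $\square$

## 6 The period remains bounded. End of the proof.

We shall contradict $\lambda(t)\to+\infty$. Compactness only shows that the period changes by a factor $1+o(1)$ on each turn, whereas we need summable errors. To get them we follow the excess-decay scheme of regularity theory.

**Lemma 6.1**

- **a.** *For every $q\in\mathbb R$ there are $\zeta(q)\le0$ and $\varpi(q)\in\mathbb R^2$ with $(\varpi(q),q)\in T(0,\zeta(q))$. The function $\zeta$ is nondecreasing.*
- **b.** *If $t,t'\to+\infty$ with $|q(t')-q(t)|\le\lambda(t)$, then $\lambda(t')/\lambda(t)\to1$.*

**Proof. a.** The axis $Z=\{0\}\times\mathbb R$ meets the relative interior of $C$, which is that of $\operatorname{dom}T$. So $T+N_Z$ is maximal monotone [9, corollary 12.44]. Being strongly monotone, it is onto. This gives the required points, and monotonicity orders them.

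**b.** On the turns starting at $t$ and $t'$ we have respectively $p=\bar p+\lambda J\xi+o(\lambda)$ and $p=\bar p'+\lambda'J\xi'+o(\lambda')$. Here $\bar p,\bar p'$ are constant vectors, and $\xi,\xi'$ run through $\Sigma$. Monotonicity between the two turns gives

$$\langle\bar p'-\bar p,\xi'-\xi\rangle+(\lambda'-\lambda)\langle J\xi,\xi'\rangle\ge-o(\lambda+\lambda'+|\bar p'-\bar p|).$$

The left-hand side is antisymmetric in $(\xi,\xi')$, so its absolute value obeys the same bound. Its maximum on $\Sigma\times\Sigma$ is a norm of $(\bar p'-\bar p,\lambda'-\lambda)$, as one sees by summing around a triangle. Hence $\lambda'-\lambda=o(\lambda+\lambda')$. $\square$

A *frame* is a triple $f=(\beta,z_0,p_0)\in\mathbb R^2\times\mathbb R\times\mathbb R^2$. It defines tilted coordinates

$$z_f=z-z_0-\langle\beta,y\rangle,\qquad p_f=p+q\beta-p_0 .$$

These preserve the pairing of increments:

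$$\langle\Delta u,\Delta x\rangle=\langle\Delta p_f,\Delta y\rangle+\Delta q\,\Delta z_f .$$

The *units attached to $t$* are obtained by taking $t$ as the origin of time, subtracting $q(t)$ from $q$, and dividing both time and $u$ by $\lambda(t)$. The equation and the monotonicity of $T$ are unchanged. In these units, for $\mu\in\mathbb R$, set

$$D_{f,\mu}=|p_f-\mu Jy|+|z_f|,\qquad e(t)=\min_{f,\mu}\int_0^\Pi D_{f,\mu},\qquad E(t)=\min_{f,\mu}\int_{-\Pi}^{3\Pi}D_{f,\mu}.$$

These *excesses* measure the distance to a rigid rotation. On the intervals involved, $q$ is bounded independently of $t$. By lemma 5.2, $D_{f,\mu}\to0$ uniformly for $\beta=0$, $z_0=0$, $\mu=1$ and a suitable $p_0$. Hence $e(t)\to0$ and $E(t)\to0$.

No arc of $\Sigma$ is a segment. So, for large $t$, the coefficients of an affine function of $y$ are controlled by the integral of its modulus over any time interval $I$ of length $\Pi/2$ in this range. Applying this first to $z_f-z_{f'}$ and then to the $p$-component gives

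$$|f-f'|+|\mu-\mu'|\lesssim\int_I(D_{f,\mu}+D_{f',\mu'}).\tag{11}$$

Thus the minima are attained, and the optimal parameters are within $o(1)$ of those just mentioned. Chaining (11) along overlapping intervals gives, in the original time,

$$E(t)\lesssim\sup\{e(t'):|t'-t|\le4\Pi\lambda(t)\}.\tag{12}$$

Let $N$ be a large integer. *From now on the implicit constants do not depend on $N$, while "$t$ large" may depend on $N$.* In the original units, with $\lambda=\lambda(t)$, put

$$\delta(t)=N\big[\zeta(q(t)+N\lambda)-\zeta(q(t)-N\lambda)\big]+\Phi(x(t-\Pi\lambda))-\Phi(x(t+3\Pi\lambda)).$$

Since $q(t)-N\lambda(t)\to+\infty$ and $\zeta$ is bounded above, $\delta(t)\to0$.

In the units attached to $t$, lemma 6.1a provides two points of the graph of $T$ with $y=0$ and $q=\pm N$. There is a unique frame $\bar f$ in which both have $p_{\bar f}=0$ and their heights $z_{\bar f}$ are opposite. Monotonicity with respect to these two points shows that every point of the graph with $|q|\le N/2$ satisfies

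$$\langle p_{\bar f},y\rangle\ge\frac N2|z_{\bar f}|-\delta(t).\tag{13}$$

The large factor $N$ in this inequality drives the rest of the proof.

**Lemma 6.2** *Let $N$ and $t$ be large. Let $\mathcal E$ be $E(t)$, or $e(t')$ for some $t'$ with $|q(t')-q(t)|\le\lambda(t)$. In the units attached to $t$, let $I$ be the corresponding interval and $(f,\mu)$ an optimal pair. Then*

$$|\bar f-f|+\int_ID_{\bar f,\mu}\lesssim\mathcal E+\delta(t).$$

**Proof.** By lemma 6.1b, $q$ is bounded on $I$, and the change of units affects $\mathcal E$ only by a bounded factor. Write $\bar f-f=(\beta_1,z_1,p_1)$. Since $\langle Jy,y\rangle=0$, inequality (13) gives

$$\frac N2|z_{\bar f}|+\langle p_1,y\rangle\le K(D_{f,\mu}+|\beta_1|+\delta).$$

The curve $y$ is uniformly close to at least one full turn of $Y$, so $\int_I\langle p_1,y\rangle_+\gtrsim|p_1|$. Integrating, we bound first $|p_1|$ and then $N\int_I|z_{\bar f}|$ by a constant times $\mathcal E+|\beta_1|+\delta$. Consequently

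$$|z_1|+|\beta_1|\lesssim\int_I|z_{\bar f}-z_f|\lesssim\mathcal E+\delta+|\beta_1|/N .$$

For large $N$ the last term is absorbed, and the lemma follows. $\square$

**Lemma 6.3** *For large $N$ and large $t$,*

$$e(t)\lesssim N^{-1/2}E(t)+N^{1/2}\delta(t).$$

**Proof.** We work on $I=[-\Pi,3\Pi]$, in the units attached to $t$ and in the frame $\bar f=(\beta,z_0,p_0)$, whose subscript we drop. Put $\bar\Phi(y)=\Phi(y,z_0+\langle\beta,y\rangle)$ and $\varepsilon=|z|+\delta$. Let $\bar\ell$ be the value of $\Phi\circ x$ at the original time $t$. Then

$$\dot p=-\nabla\bar\Phi(y)+O(\varepsilon),\qquad\bar\Phi(y)=\bar\ell+O(\varepsilon).$$

Let $G$ be the gauge of the convex set $\{\bar\Phi\le\bar\ell\}$, and define

$$W=G(J^{-1}p),\qquad\hat y=J^{-1}p/W,\qquad r=y-\hat y .$$

Thus $p=WJ\hat y$, with $\hat y$ on the level curve $\{\bar\Phi=\bar\ell\}$. By lemma 6.2 this curve tends to $\Sigma$, while $W\to1$ and $r\to0$ uniformly as $t\to+\infty$.

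Let $n$ be the outer unit normal at $\hat y$. Taylor's formula and (13) give

$$|\langle r,n\rangle|\lesssim|r|^2+\varepsilon,\qquad\langle J\hat y,r\rangle\ge-2\delta,\qquad\varepsilon\lesssim|r|/N+\delta .\tag{14}$$

Radial projection onto the level curve is Lipschitz continuous near that curve, and it moves $y$ by $O(\varepsilon)$. So $|r|\lesssim D_{\bar f,\mu}+\delta$, where $\mu$ is optimal for $E(t)$. By lemma 6.2,

$$\int_I|r|\lesssim E+\delta .\tag{15}$$

*The function $W$ decreases at the rate $|r|$.* We claim that, for some $c>0$,

$$|\dot W|\lesssim|r|+\varepsilon,\qquad\dot W\le-c|r|+K\varepsilon .\tag{16}$$

Put $v=\nabla\bar\Phi(y)-\nabla\bar\Phi(\hat y)$. Since $\nabla G(\hat y)=n/\langle n,\hat y\rangle$, we have

$$\dot W=-\frac{\langle Jn,v\rangle}{\langle n,\hat y\rangle}+O(\varepsilon).$$

This proves the first bound. It also proves the second where $|r|\le K_1\varepsilon$, for any fixed $K_1$.

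Suppose that $|r|>K_1\varepsilon$, and write $r=r_1Jn+r_2n$. If $K_1$ and $t$ are large, the first part of (14) makes $|r_2|/|r|$ as small as we wish. The second part then forces $r_1>0$. By strong convexity,

$$r_1\langle Jn,v\rangle=\langle r,v\rangle-r_2\langle n,v\rangle\gtrsim|r|^2 .$$

So $\langle Jn,v\rangle\gtrsim|r|$, and (16) follows.

*Monotonicity limits this decrease.* Let $\phi=N^{-1/2}$. Compare a time $s\in[-\Pi,0]$ with $s'=s+2\Pi+\phi$, marking values at $s'$ by a prime. Monotonicity reads

$$0\le(W'-W)\langle J\hat y,y'-y\rangle+W'\langle J(\hat y'-\hat y),r'-r\rangle+O(\varepsilon+\varepsilon').$$

By lemma 5.2, for large $t$ we have $\langle J\hat y,y'-y\rangle\gtrsim\phi$, $|\hat y'-\hat y|\lesssim\phi$ and $|r|+|r'|\le\phi^2$. The vector $J(\hat y'-\hat y)$ makes an angle $O(\phi)$ with the normal lines at both $\hat y$ and $\hat y'$. By (14), the middle term is therefore $O\big(\phi^2(|r|+|r'|)+\varepsilon+\varepsilon'\big)$. Hence

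$$W-W'\le K\big(\phi(|r|+|r'|)+\phi^{-1}(\varepsilon+\varepsilon')\big).$$

On the other hand $[s,s']$ contains $[0,\Pi]$, so (16) gives

$$W-W'\ge c\int_0^\Pi|r|-K\int_I\varepsilon .$$

Integrate with respect to $s$, and use the last part of (14):

$$\int_0^\Pi(|r|+\varepsilon)\lesssim\Big(\phi+\frac1{N\phi}\Big)\int_I|r|+\frac\delta\phi .$$

Finally, testing $e(t)$ with the pair $(\bar f,W(0))$ and using (16) gives $e(t)\lesssim\int_0^\Pi(|r|+\varepsilon)$. Together with (15), this proves the lemma. $\square$

**Proof of theorem 3.1a.** The trajectory may make many turns at nearly the same value of $q$. We therefore sum over levels of $q$ rather than over time.

Starting from a large $q_0$, choose times $s_j$ with $q(s_j)=q_j$, and set $q_{j+1}=q_j+\lambda(s_j)$. Define

$$\mathcal T_j=\{t:q_j\le q(t)\le q_{j+1}\},\qquad e_j=\sup_{\mathcal T_j}e,\qquad\delta_j=\sup_{\mathcal T_j}\delta .$$

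We have $\inf\mathcal T_j\to+\infty$ and $e_j\to0$. By lemma 6.1b, $\lambda(t)/\lambda(s_j)\to1$ uniformly for $t\in\mathcal T_j$. In particular $\lambda(s_{j+1})/\lambda(s_j)\to1$. As $\dot q$ is bounded, there is an integer $m$, independent of $N$, such that for large $j$

$$t\in\mathcal T_j,\quad|t'-t|\le4\Pi\lambda(t)\quad\Longrightarrow\quad t'\in\bigcup_{|i-j|\le m}\mathcal T_i .\tag{17}$$

For every $N$, the series $\sum\delta_j$ converges. Indeed, on $\mathcal T_j$ the first part of $\delta$ is eventually at most $N[\zeta(q_{j+2N+1})-\zeta(q_{j-2N})]$, and these bounds telescope. For the second part, choose any one time in each $\mathcal T_j$. By (17) the associated time intervals have bounded overlap, and the total decrease of $\Phi\circ x$ is finite.

By (12), (17) and lemma 6.3, we can now fix $N$ so large that

$$e_j\le\frac1{2(2m+1)}\sum_{|i-j|\le m}e_i+K_N\delta_j$$

for all large $j$. Sum over a finite range of $j$ and absorb the first term on the right. The boundary terms stay bounded, so

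$$\sum_je_j<+\infty .$$

Let $\mu_j$ be an optimal $\mu$ for $e(s_j)$, expressed in the original units. Then $\mu_j/\lambda(s_j)\to1$. We compare the turns starting at $s_j$ and $s_{j+1}$, in the units and the frame $\bar f$ attached to $s_j$. Write $\mu=\mu_j/\lambda(s_j)$ and $\mu'=\mu_{j+1}/\lambda(s_j)$, and mark values on the second turn by a prime. Monotonicity gives

$$0\le(\mu'-\mu)\langle Jy,y'\rangle+K\big(D_{\bar f,\mu}+D'_{\bar f,\mu'}\big).$$

Pair each point of the first turn with the point of the second whose phase is ahead by a small fixed amount, modulo $\Pi$. Then $\langle Jy,y'\rangle\ge c>0$. Pairing with the point behind instead gives $\langle Jy,y'\rangle\le-c$. Integrating over the phase and applying lemma 6.2 to both turns, we obtain

$$|\mu_{j+1}/\mu_j-1|\lesssim e_j+e_{j+1}+\delta_j .$$

The right-hand side is summable, so $(\mu_j)$ is bounded. This contradicts $\lambda(s_j)\to+\infty$. Hence $\ell=\min_C\Phi$, and the theorem is proved. $\square$

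## 7 Extensions and limitations.

**7.1.** The first argument of section 5 works in every finite dimension. It shows that a nonminimizing trajectory produces a nontrivial continuum in $C\cap P\cap\{\Phi=\ell\}$, for some supporting hyperplane $P$. So theorem 3.1a holds in $\mathbb R^n$, for strongly convex $\Phi$, whenever every supporting hyperplane meets $C$ in a set of dimension at most one. This includes strictly convex sets $C$.

**7.2.** Strong convexity of $\Phi$ is used in an essential way in (16). We have not decided whether (1) holds in dimension at most three for every convex $\Phi$. The operator of theorem 3.1b is obtained by maximal extension, and we do not claim that it is smooth.
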